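# NECESSARY AND SUFFICIENT CONDITIONS FOR THE HADAMARD EXPANSION OF STATISTICAL FUNCTIONAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Hadamard differentiable functionals of a weighted residual empirical distribution function are expanded uniformly over convex sets of shifts of any dimension. The errors are i.i.d. with a continuous, strictly increasing distribution function, and the weights are positive with unit sum of squares. The sets are uniformly bounded in Euclidean norm and contain the origin and the weight vector. The remainder is shown to be negligible for all such functionals if and only if the errors have a uniformly continuous density and a weighted volume of the set, enlarged by a unit cube, tends to one. For the unit ball of the column space of a linear model with weights $c_{ni}$ and leverages $h_{ni}$, the volume condition reduces to $\sum_i c_{ni}^{3/2}h_{ni}^{1/2}\to0$.

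AMS (2020) Subject Classifications: 62G30, 62G20, 62F35, 62J05

Key words and phrases: asymptotic uniform linearity, Hadamard differentiability, leverage, mixed norm, statistical functional process, weighted empirical process.

## 1. INTRODUCTION

Let $T$ be a functional of a distribution function (d.f.) $F$, and let $\tau(G)=T(G\circ F)$ be the functional it induces on $D[0,1]$. The von Mises method expands $\tau$ about the uniform d.f. $U$:

$$\tau(U+G)=\tau(U)+\tau_U'(G)+\mathrm{Rem}(G;\tau). \tag{1.1}$$

When $U+G$ is the empirical d.f. of $n$ uniform variables, Hadamard differentiability makes the remainder $o_P(n^{-1/2})$ (Reeds [13], Fernholz [5]).

In a linear model with errors $Z_i$, the residuals at a trial value of the parameter are $Z_i-v_i$, where the shift vector $v$ lies in the column space of the design. The estimating functions of M-estimation are then functionals of

$$S_n^*(t,v)=\sum_{i=1}^n c_{ni}\,I(Z_i\le F^{-1}(t)+v_i),\qquad t\in[0,1], \tag{1.2}$$

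where $\sum_i c_{ni}^2=1$. The expansion is needed uniformly over a set $V_n$ of shifts. With $a_n=\sum_i c_{ni}$, this means that for every $K>0$,

$$\sup_{v\in KV_n}\ a_n\left|\mathrm{Rem}\left(\frac{S_n^*(\cdot,v)}{a_n}-U;\ \tau\right)\right|\xrightarrow{P}0. \tag{1.3}$$

Ren and Sen [14, Theorem 3.1] proved (1.3) for the segment $V_n=\{u\mathbf c_n:|u|\le1\}$, where $\mathbf c_n=(c_{n1},\dots,c_{nn})'$. They assumed that $c_{ni}\ge0$, that $n\max_i c_{ni}^2$ is bounded, and that $F$ has a positive continuous density with limits at $\pm\infty$. Multivariate and second order versions followed in [15] and [16].

For a fixed number $p$ of regressors, weaker sufficient conditions come from the uniform linearity theorem of Koul [6, Section 2.3] and the delta method. It is enough that the density be uniformly continuous and that the largest weight and the largest leverage tend to zero. For growing $p$, the residual process evaluated at an estimator was expanded by Mammen [10], by Chen and Lockhart [3] under $p^3\log^2p=o(n)$, and, with weights, by Tan, Guo and Zhu [18]. That question differs from (1.3); see Remark (2).

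We determine exactly when (1.3) holds for all Hadamard differentiable $\tau$. The positive weights are arbitrary, $F$ is any continuous, strictly increasing d.f., and the $V_n$ are any uniformly bounded compact convex sets containing $0$ and $\mathbf c_n$. The conditions are that $F$ have a uniformly continuous density and that a deterministic quantity $\Gamma_n$ tend to zero. For equal weights the second condition is

$$\log\mathrm{vol}\,(V_n+[0,1]^n)=o(n^{1/2}). \tag{1.4}$$

When $V_n$ is the unit ball of the column space of a design with leverages $h_{ni}$, the second condition is, for arbitrary weights,

$$\sum_{i=1}^n c_{ni}^{3/2}h_{ni}^{1/2}\to0. \tag{1.5}$$

Sufficiency for fixed $p$ is essentially known, as noted above. The contributions here are sufficiency in arbitrary dimension and the necessity of both conditions for each individual sequence of designs. No growth condition on $p$ can replace (1.5): with equal weights, the exact threshold is $p=o(n^{1/2})$ for some designs and $p=o(n^{3/4})$ for others.

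Section 2 gives the assumptions and defines $\Gamma_n$. Section 3 states the main theorem and derives (1.5) and its consequences. Section 4 proves the main theorem.

## 2. PRELIMINARY NOTIONS

The space $D[0,1]$ carries the uniform norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Throughout, $Z_1,Z_2,\dots$ are i.i.d. with a d.f. $F$ that is continuous and strictly increasing on $R$, and $F^{-1}(0)=-\infty$, $F^{-1}(1)=\infty$. Convergence of possibly nonmeasurable quantities is in outer probability. We usually write $c_i$ for $c_{ni}$, and put

$$H_n(t,v)=S_n^*(t,v)-a_nt.$$

The following assumptions are always in force.

(A1) $c_{n1}\ge\dots\ge c_{nn}>0$ and $\sum_i c_{ni}^2=1$.

(A2) $V_n\subset R^n$ is compact and convex, $0\in V_n$, and $|v|\le L$ on $V_n$, where $L$ does not depend on $n$.

The ordering in (A1) is only a labelling, and observations of weight zero may be discarded.

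<u>DEFINITION</u>. A functional $\tau:D[0,1]\to R$ is *Hadamard differentiable* at $U$ if (1.1) holds with $\tau_U'$ continuous and linear, and $\mathrm{Rem}(tH;\tau)/t\to0$ as $t\to0$, uniformly for $H$ in each compact set.

For compact $B\subset R^n$ and closed $J\subset R$, let $B_i(J)=\{v\in B:v_i\in J\}$.

<u>DEFINITION</u>. Put $N_n(B)=I(B\ne\emptyset)$ and, for $i=n,\dots,1$,

$$N_{i-1}(B)=\left[\int_R N_i\big(B_i([y-\tfrac12,y+\tfrac12])\big)^{1/c_i}\,dy\right]^{c_i}. \tag{2.1}$$

The *weighted log-volume* of $V_n$ is $\Gamma_n=\log N_0(V_n)$.

Equivalently, project $B$ on the coordinates $j>i$ and add a centred unit cube. Then $N_i(B)$ is the mixed norm (Benedek and Panzone [1]) of the indicator of the resulting set, with exponents $1/c_{i+1},\dots,1/c_n$.

For equal weights, $\Gamma_n=n^{-1/2}\log\mathrm{vol}(V_n+[0,1]^n)$. This volume is the sum of the $\ell_1$ intrinsic volumes of $V_n$ (Leinster [7]). Its Euclidean analogue, the Wills functional, is used as a measure of complexity by Mourtada [11].

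When $i$ and $B$ are fixed, we write

$$\nu(J)=N_i(B_i(J))^{1/c_i},\qquad \nu^-(z)=\nu((-\infty,z]),\qquad \nu^+(z)=\nu([z,\infty)).$$

LEMMA 2.1. Let $\sigma(z)=\sum_{k\in\mathbb Z}\nu([z+k,z+k+1])$. The set function $\nu$ is monotone, and

$$\nu(R)\le\nu^-(z)+\nu^+(z)\le\sigma(z),\qquad \int_{-1/2}^{1/2}\sigma(z)\,dz=N_{i-1}(B)^{1/c_i}, \tag{2.2}$$

$$N_{i-1}(B)^{1/c_i}\ge\nu(R)+\int_R\nu(\{z\})\,dz. \tag{2.3}$$

In particular, $N_{i-1}(B)\ge N_i(B)\ge1$ if $B\neq\emptyset$.

Proof. A set function $\mu$ is submodular if $\mu(A\cup B)+\mu(A\cap B)\le\mu(A)+\mu(B)$. We show by backward induction that $N_i^{1/c_i}$ is monotone and submodular on compact sets. This is clear for $i=n$. By (2.1), both properties pass from $N_i^{1/c_i}$ to $N_{i-1}^{1/c_i}$. They are also preserved by the increasing concave map $\phi(x)=x^{c_i/c_{i-1}}$, because

$$\phi(a+b-m)+\phi(m)\le\phi(a)+\phi(b),\qquad 0\le m\le\min(a,b).$$

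Hence $\nu$ is submodular, and so subadditive. This gives the inequalities in (2.2), and the identity there is (2.1). Submodularity also gives

$$\nu^-(z+k+1)-\nu^-(z+k)+\nu(\{z+k\})\le\nu([z+k,z+k+1]).$$

Summing over $k$ and integrating over $|z|\le\frac12$ gives (2.3). □

The conditions to be characterized are these.

(B) $F$ has a uniformly continuous density $f$.

(C1) $c_{n1}\to0$.

(C2) $\Gamma_n\to0$.

Under (B), $f$ is bounded and vanishes at $\pm\infty$, so $f\circ F^{-1}\in C[0,1]$. We denote the modulus of continuity of $f$ by $\omega_f$. If $\mathbf c_n\in V_n$, then (2.3) with $i=1$ gives $\Gamma_n\ge c_1\log(1+c_1)$, so that (C2) implies (C1).

## 3. MAIN RESULTS

We say that *the expansion holds* if (1.3) is true for every $K>0$ and every $\tau$ that is Hadamard differentiable at $U$.

THEOREM 3.1. Assume (A1) and (A2).

(i) Under (B), (C1) and (C2), the expansion holds. Moreover, for every $K>0$,

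$$\sup_{v\in KV_n}\Big\|S_n^*(\cdot,v)-S_n^*(\cdot,0)-(f\circ F^{-1})\sum_i c_{ni}v_i\Big\|\xrightarrow{P}0. \tag{3.1}$$

(ii) Conversely, suppose that (1.3) holds with $K=1$ for every convex Lipschitz $\tau$ that is Hadamard differentiable at $U$. If $\mathbf c_n\in V_n$ for all $n$, then (B), (C1) and (C2) hold. If (B) and (C1) are given, then (C2) follows without the assumption $\mathbf c_n\in V_n$.

We prove this in Section 4. For linear models, $\Gamma_n$ can be replaced by an explicit sum.

THEOREM 3.2. Assume (A1). Let $X_n$ be an $n\times p_n$ matrix with rows $x_{ni}'$ and $X_n'X_n\le I$. Let

$$V_n=\{X_nu:|u|\le1\},\qquad \Theta_n=\sum_i c_{ni}^{3/2}|x_{ni}|.$$

Then

$$\tfrac1{14}\min(\Theta_n^2,1)\le\Gamma_n\le3\,\Theta_n^{2/3}. \tag{3.2}$$

Consequently, if $\mathbf c_n\in V_n$ for all $n$, the expansion holds if and only if (B) holds and $\Theta_n\to0$.

Proof. Only (3.2) needs proof. Drop the index $n$, and suppose $\Theta>0$, since otherwise $\Gamma=0$. For a compact convex subset $C$ of the unit ball, write $N_i(C)$ for $N_i(XC)$.

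*Upper bound.* As in Talagrand's treatment of ellipsoids [17], we keep track of $d(C)=\min_{u\in C}|u|^2$. Fix $A>0$. We claim that for nonempty $C$,

$$\log N_i(C)\le A(1-d(C))+(\pi/A)^{1/2}\sum_{j>i}c_j^{3/2}|x_j|. \tag{3.3}$$

This is clear for $i=n$, and the step from $i$ to $i-1$ is trivial if $x_i=0$.

Let $x_i\ne0$, and let $u_0$ attain $d(C)$. By convexity, $|u|^2\ge|u_0|^2+|u-u_0|^2$ on $C$. Hence the set $C_y=\{u\in C:|x_i'u-y|\le\frac12\}$, if nonempty, satisfies

$$d(C_y)\ge d(C)+\big(|y-x_i'u_0|-\tfrac12\big)_+^2\big/|x_i|^2 .$$

Apply (3.3) to $C_y$ in (2.1), and use

$$\int_R\exp\Big\{-\frac{A(|y|-\frac12)_+^2}{c_i|x_i|^2}\Big\}dy=1+|x_i|(\pi c_i/A)^{1/2}.$$

This gives (3.3) for $i-1$. Taking $i=0$ and $A=\Theta^{2/3}$ gives $\Gamma\le(1+\sqrt\pi)\Theta^{2/3}$.

*Lower bound.* Let

$$b=\Theta/2,\qquad \eta=\min\{b,\ 1/7,\ 1/(2\Theta)\},\qquad \mathcal J=\{j:|x_j|\ge bc_j^{1/2}\}.$$

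The indices outside $\mathcal J$ contribute at most $b$ to $\Theta$. For a subspace $E\subset R^p$, let $Q_E$ be the orthogonal projection on $E^\perp$, and put

$$\theta_i(E)=\sum_{j>i,\ j\in\mathcal J}c_j^{3/2}\,|Q_Ex_j|^2/|x_j|.$$

Then $\theta_i(E)\le\Theta$ and $\theta_0(\{0\})\ge\Theta/2$. For $u_0\in E$ with $|u_0|\le1$, let $C(u_0,E)=\{u\in u_0+E^\perp:|u|\le1\}$. We claim that

$$\log N_i(C(u_0,E))\ge\eta\,\theta_i(E)-|u_0|^2. \tag{3.4}$$

The right side is nonpositive if $i=n$ or $|u_0|^2\ge\frac12$. If $i\notin\mathcal J$ or $Q_Ex_i=0$, the step from $i$ to $i-1$ follows from $N_{i-1}\ge N_i$.

In the remaining case, let $e=Q_Ex_i/|Q_Ex_i|$ and $E'=E+Re$. Since $X'X\le I$,

$$\theta_i(E)-\theta_i(E')\le b^{-1}\sum_{j>i}c_j(x_j'e)^2\le c_i/b.$$

For $t^2\le c_i/2$, put $z=x_i'u_0+t|Q_Ex_i|$. The section of $C(u_0,E)$ by $\{x_i'u=z\}$ is $C(u_0+te,E')$. Let $M=\exp\{(\eta\theta_i(E)-|u_0|^2)/c_i\}$. By the induction hypothesis,

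$$\nu(R)\ge M,\qquad \nu(\{z\})\ge Me^{-\eta/b-1/2}\ge Me^{-3/2}.$$

These values of $z$ fill an interval of length $(2c_i)^{1/2}|Q_Ex_i|$. So (2.3) gives

$$N_{i-1}(C(u_0,E))^{1/c_i}\ge M\big(1+\sqrt2\,e^{-3/2}c_i^{1/2}|Q_Ex_i|\big)\ge M\exp\big(c_i^{1/2}|Q_Ex_i|/7\big),$$

where we used $|x_i|\le1$ and $\log(1+y)\ge y/2$ on $[0,1]$. Since $\eta\le1/7$ and $|Q_Ex_i|\le|x_i|$, this proves (3.4) for $i-1$.

Taking $i=0$, $E=\{0\}$ and $u_0=0$ gives

$$\Gamma\ge\eta\Theta/2=\min\{\Theta^2/4,\ \Theta/14,\ 1/4\},$$

which implies the lower bound in (3.2). □

COROLLARY 3.3. Assume (A1) and (B). Let $V_n$ be the unit ball of a $p_n$-dimensional subspace containing $\mathbf c_n$. Let $h_{ni}$ be the diagonal entries of the orthogonal projection on this subspace. Then the expansion holds if and only if (1.5) holds. In particular:

(i) It holds whenever $p_n\sum_i c_{ni}^3\to0$. For bounded $p_n$, it holds if and only if $c_{n1}\to0$.

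(ii) If $c_{n1}/c_{nn}$ is bounded, it holds if and only if $\sum_i h_{ni}^{1/2}=o(n^{3/4})$. In this case $p_n=o(n^{1/2})$ is sufficient and $p_n=o(n^{3/4})$ is necessary.

(iii) If both $c_{n1}/c_{nn}$ and $n\max_ih_{ni}/p_n$ are bounded, it holds if and only if $p_n=o(n^{1/2})$.

Proof. Apply Theorem 3.2 with an orthonormal basis of the subspace as the columns of $X_n$. Then $|x_{ni}|^2=h_{ni}$ and $\sum_ih_{ni}=p_n$. Part (i) follows from $c_1^5\le\Theta_n^2\le p_n\sum_i c_i^3\le p_nc_1$. In (ii) and (iii), all weights are of exact order $n^{-1/2}$, and

$$p_n\le p_n\big/\max_ih_{ni}^{1/2}\le\sum_ih_{ni}^{1/2}\le(np_n)^{1/2}.\qquad\square$$

The case $p_n=1$ contains Theorem 3.1 of [14]. For a one-way layout with equal weights and cell sizes $m_1,\dots,m_{p_n}$, the criterion is $\sum_jm_j^{1/2}=o(n^{3/4})$. This means $p_n=o(n^{1/2})$ for equal cells, and $p_n=o(n^{3/4})$ when all cells but one are singletons. Thus neither bound in (ii) can be improved.

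Theorem 3.1 also covers sets such as $\ell_1$ balls of coefficients, where the number of regressors may far exceed $n$.

COROLLARY 3.4. Assume (A1), (B) and (C1). Let $V_n\ni0$ be the convex hull of $m_n\ge2$ vectors whose entries are at most $Ln^{-1/2}$ in absolute value. If $\log m_n=o(n^{1/2})$, the expansion holds.

Proof. Write $V_n=\{Xu\}$, with $u$ ranging over the probability simplex. Let $\phi(u)=\sum_ku_k\log(m_nu_k)$, so that $0\le\phi\le\log m_n$. If $u_0$ minimizes $\phi$ on a compact convex set $C$, then Csiszár's projection inequality [4] and Pinsker's inequality give

$$\phi(u)\ge\phi(u_0)+\tfrac12\Big(\sum_k|u_k-u_{0k}|\Big)^2,\qquad u\in C.$$

So the proof of (3.3) applies with $d(C)=\min_C\phi$, with $\log m_n-d(C)$ in place of $1-d(C)$, and with $L(2/n)^{1/2}$ in place of $|x_j|$. Since $\sum_ic_i^{3/2}\le n^{1/4}$,

$$\Gamma_n\le A\log m_n+(2\pi/A)^{1/2}Ln^{-1/4}.$$

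Optimizing over $A$ gives $\Gamma_n=O\big((n^{-1/2}\log m_n)^{1/3}\big)$. □

## 4. PROOF OF THEOREM 3.1

We first bound the oscillation of the residual process from above and below in terms of $\Gamma_n$. We then construct functionals that detect this oscillation.

By (A1) and (A2), for $v\in V_n$ and $r>0$,

$$\sum_ic_i|v_i|\le L,\qquad r\sum_ic_iI(|v_i|>r)\le\sum_ic_i|v_i|I(|v_i|>r)\le\frac{c_1L^2}{r}. \tag{4.1}$$

Let $k(i)=\lfloor\log_2i\rfloor$; sums over $k$ run from $0$ to $k(n)$. Since $c_i\le\min(c_1,i^{-1/2})$, (C1) and dominated convergence give

$$\sum_ic_i2^{-k(i)}\le\rho_n:=\sum_k(k+1)c_{2^k}\to0,\qquad a_n\ge1/c_1\to\infty. \tag{4.2}$$

Let $\varepsilon_i$ be independent symmetric signs, independent of all other variables. For independent bounded processes $G_i$, we use the symmetrization inequalities [19, Lemma 2.3.6]

$$\tfrac12E\sup\Big|\sum_i\varepsilon_i(G_i-EG_i)\Big|\le E\sup\Big|\sum_i(G_i-EG_i)\Big|\le2E\sup\Big|\sum_i\varepsilon_iG_i\Big|. \tag{4.3}$$

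The suprema under expectations below are universally measurable, because their level sets are projections of Borel sets.

LEMMA 4.1. Let $\Lambda_k$ be finite nonempty sets. For each $i$ and $s\in\Lambda_{k(i)}$, let

$$Y_i(s,y)=Y'I(y<\zeta)+Y''I(y\ge\zeta),\qquad y\in R,$$

where the random variables $\zeta,Y',Y''$ depend on $(i,s)$, and the families belonging to different $i$ are independent. Suppose that $\zeta$ takes values in $(-\frac12,\frac12]\cup\{\infty\}$ and has density at most $1$ on the interval. Suppose also that $Y'$ and $Y''$ are bounded, with $E(e^{Y'}|\zeta)\le1$ and $E(e^{Y''}|\zeta)\le1$. Then

$$E\sup\sum_ic_iY_i(s_{k(i)},v_i)\le\Gamma_n+\sum_kc_{2^k}\log|\Lambda_k|,$$

where the supremum is over $v\in V_n$ and all choices of $s_k\in\Lambda_k$.

Proof. For compact $B$ and $s\in\Lambda_{k(i)}$, let $M_i(B,s)$ be the supremum of $\exp\sum_{j\ge i}c_jY_j(s_{k(j)},v_j)$ over $v\in B$ and over labels with $s_{k(i)}=s$. Define $M_i^+(B,s)$ in the same way with $j>i$. Both are zero if $B=\emptyset$.

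Let $A_i=\prod_{k>k(i)}|\Lambda_k|^{c_{2^k}}$. Writing $\|\cdot\|_q$ for the norm of $L^q(P)$, we prove by backward induction that

$$\|M_i^+(B,s)\|_{1/c_i}\le A_iN_i(B),\qquad \|M_i(B,s)\|_{1/c_i}\le A_iN_{i-1}(B). \tag{4.4}$$

The first inequality is trivial for $i=n$. Assume it for $i$. If $\zeta<\infty$, then

$$M_i(B,s)^{1/c_i}\le e^{Y'}M_i^+\big(B_i((-\infty,\zeta]),s\big)^{1/c_i}+e^{Y''}M_i^+\big(B_i([\zeta,\infty)),s\big)^{1/c_i}.$$

If $\zeta=\infty$, the left side equals $e^{Y'}M_i^+(B,s)^{1/c_i}$. Let $q\le1$ be the density of $\zeta$. By independence and (2.2),

$$A_i^{-1/c_i}E\,M_i(B,s)^{1/c_i}\le\int_{-1/2}^{1/2}\big[q(\nu^-+\nu^+)+(1-q)\nu(R)\big]dz\le N_{i-1}(B)^{1/c_i}.$$

This is the second inequality in (4.4).

If $k(i-1)=k(i)$, then $M_{i-1}^+=M_i$. Otherwise $i=2^k$ and $M_{i-1}^+(B,s)=\max_{s'\in\Lambda_k}M_i(B,s')$, and the maximum costs a factor of at most $|\Lambda_k|^{c_i}$ in $L^{1/c_i}$. Since $1/c_{i-1}\le1/c_i$, the first inequality follows for $i-1$.

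Finally, take $i=1$ and $B=V_n$, maximize over $\Lambda_0$ in the same way, and apply Jensen's inequality to the logarithm. □

PROPOSITION 4.2. Let $\xi_i(x)=I(Z_i\le x)-F(x)$. Under (B), (C1) and (C2), for every $K>0$,

$$E\sup_{x\in R,\ v\in V_n}\Big|\sum_ic_i[\xi_i(x+Kv_i)-\xi_i(x)]\Big|\to0.$$

Proof. Constants $C$ may depend on $K$ and $\|f\|$. Let $\bar y$ be the point of $[-\frac12,\frac12]$ nearest to $y$. By (4.1), replacing each $v_i$ by $\bar v_i$ changes the sum by at most $4c_1L^2$.

For each $k$, take a $2^{-k}/\|f\|$-net of $[-K/2,K/2]$ with at most $C2^k$ points. Cut the extended line at the points $F^{-1}(j2^{-k})-y$, where $0<j<2^k$ and $y$ is in the net. This gives at most $C4^k$ intervals $[x^-,x^+]$, each satisfying

$$F(x^++y)-F(x^-+y)\le3\cdot2^{-k},\qquad |y|\le K/2.$$

For $k(i)=k$ and $(\alpha,\beta)$ equal to $(x^-,x^+)$ or $(x^+,x^-)$, consider

$$I(Z_i\le\alpha+K\bar v_i)-I(Z_i\le\beta). \tag{4.5}$$

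When $x\in[x^-,x^+]$, these two variables bracket $I(Z_i\le x+K\bar v_i)-I(Z_i\le x)$, and their means differ by at most $6\cdot2^{-k}$. The total bracketing error is therefore at most $6\rho_n$.

Let $\gamma_i$ denote either the positive part of (4.5) for all $i$, or the negative part for all $i$. It remains to show that

$$E\sup\Big|\sum_ic_i(\gamma_i-E\gamma_i)\Big|\to0, \tag{4.6}$$

where the supremum is over $v\in V_n$ and over one pair $(\alpha,\beta)$ for each $k$. The $\gamma_i$ take the values $0$ and $1$, and

$$\sum_ic_iE\gamma_i\le\mu_n:=K\|f\|L+3\rho_n.$$

Let $\delta_i$ be independent Bernoulli variables with mean $\theta=\min\{1,(K\|f\|)^{-1}\}$, independent of all else. Put $R_n=E\sup|\sum_ic_i\varepsilon_i\delta_i\gamma_i|$. By (4.3) and Jensen's inequality, the left side of (4.6) is at most $2R_n/\theta$. By (4.3) again,

$$E\sup\sum_ic_i\delta_i\gamma_i\le\mu_n+2R_n.$$

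We bound $R_n$ by an offset Rademacher average, as in Liang, Rakhlin and Sridharan [8]. Let $\Lambda_k$ consist of the pairs $(\alpha,\beta)$ together with a sign $\pm$. For $0<\lambda\le\frac12$, let

$$Y_i=\pm\lambda\varepsilon_i\delta_i\gamma_i-\lambda^2\delta_i\gamma_i/2.$$

Set $\zeta=(Z_i-\alpha)/K$ if $\delta_i=1$ and this number lies in $(-\frac12,\frac12]$, and set $\zeta=\infty$ otherwise. As a function of $v_i$, $Y_i$ then has the form required in Lemma 4.1. The density of $\zeta$ is at most $\theta K\|f\|\le1$. The exponential conditions follow from $\cosh\lambda\le e^{\lambda^2/2}$. Hence

$$\lambda R_n\le\Gamma_n+C\rho_n+\tfrac12\lambda^2(\mu_n+2R_n),$$

and so $R_n\le2(\Gamma_n+C\rho_n)/\lambda+\lambda\mu_n$. Letting $n\to\infty$ and then $\lambda\to0$ proves (4.6). □

For the lower bound we cut $V_n$ one coordinate at a time and use $\log N_i$ as a potential. Volumes of enlarged convex bodies play a similar part in the search algorithms of Liu, Paes Leme and Schneider [9].

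LEMMA 4.3. Fix $i$ and a nonempty compact convex $B\subset V_n$. Put $m=\nu(R)$ and

$$z_-=\inf\{z:\nu^-(z)\ge m/4\},\qquad z_+=\sup\{z:\nu^+(z)\ge m/4\}.$$

Then $-L\le z_-\le z_+\le L$, and with $\ell=z_+-z_-$,

$$\log N_{i-1}(B)\le\log N_i(B)+c_i\log(1+2\ell). \tag{4.7}$$

Proof. Both points lie in $[-L,L]$ by (A2), and $z_-\le z_+$ because $\nu^-+\nu^+\ge m$.

The function $\nu^+$ is obtained by successive integrations and positive powers from the indicator of the convex set

$$\{(z,(y_j)_{j>i}):\ \text{some } v\in B \text{ has } v_i\ge z \text{ and } |y_j-v_j|\le\tfrac12 \text{ for all } j>i\}.$$

Marginals of log-concave functions are log-concave (Prékopa [12]), so $\nu^+$ is log-concave.

For $z_0<z_-$ and $z_1>z_+$, we have $\nu^+(z_0)\ge3m/4$ and $\nu^+(z_1)\le m/4$. Therefore

$$\nu^+(z)\le\frac m4\,3^{-(z-z_1)/(z_1-z_0)},\qquad z\ge z_1.$$

Integrating, and letting $z_0\uparrow z_-$ and $z_1\downarrow z_+$, gives $\int_{z_+}^\infty\nu^+\le m\ell/4$. Likewise $\int_{-\infty}^{z_-}\nu^-\le m\ell/4$.

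The integrand in (2.1) is at most $m$ on $[z_--\frac12,z_++\frac12]$. It is at most $\nu^+(y-\frac12)$ to the right of this interval and at most $\nu^-(y+\frac12)$ to the left. So the integral is at most $m(1+2\ell)$. □

PROPOSITION 4.4. Let $r,q>0$, and let $\zeta_1,\dots,\zeta_n$ be independent with densities at least $q$ on $[-r,r]$. Put $g_i(y)=I(\zeta_i\le y<\zeta_i+3r)$. Then

$$E\sup_{v\in V_n}\sum_ic_i\big[\varepsilon_ig_i(v_i)+I(|v_i|>r)\big]\ge\kappa\,\Gamma_n,$$

where $\kappa=\min\{q/8,\ 1/(4\log4),\ 1/\log(4+16L)\}$.

Proof. Let $\Psi_i(B)$ be the left side with $V_n$ replaced by $B$ and the sum restricted to indices $j>i$. We show that $\Psi_i(B)\ge\kappa\log N_i(B)$ for all nonempty compact convex $B\subset V_n$. Both sides vanish for $i=n$. Assume the claim for $i$, and use the notation of Lemma 4.3.

Let $B'=B_i([z,\infty))$ with $z<z_+$, or $B'=B_i((-\infty,z])$ with $z>z_-$. Then $N_i(B')^{1/c_i}\ge m/4$. So $B'$ is nonempty and

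$$\Psi_i(B')\ge\kappa\log N_i(B)-\kappa c_i\log4. \tag{4.8}$$

*Case 1: $z_+>r$ or $z_-<-r$.* Choose such a $B'$ on which $|v_i|>r$. Restrict the supremum to $B'$ and apply Jensen's inequality in $\varepsilon_i$. By (4.7), (4.8) and $\ell\le2L$,

$$\Psi_{i-1}(B)\ge c_i+\Psi_i(B')\ge\kappa\log N_{i-1}(B)+c_i[1-\kappa\log(4+16L)],$$

and the last term is nonnegative.

*Case 2: $[z_-,z_+]\subset[-r,r]$.* Condition on $\zeta_i=z$. If $z\notin(z_-,z_+)$, Jensen's inequality in $\varepsilon_i$ shows that the conditional expectation is at least $\Psi_i(B)$. If $z\in(z_-,z_+)$, restrict the supremum according to the sign $\varepsilon_i$:

- For $\varepsilon_i=1$, use $B_i([z,\infty))$. On this set either $g_i(v_i)=1$ or $|v_i|>r$, so the $i$th term is at least $c_i$.
- For $\varepsilon_i=-1$, use $B_i((-\infty,(z_-+z)/2])$. On this set $g_i(v_i)=0$, so the $i$th term is nonnegative.

By (4.8) and $\kappa\log4\le\frac14$, the conditional expectation is then at least $\kappa\log N_i(B)+c_i/4$. Since $P(z_-<\zeta_i<z_+)\ge q\ell\ge8\kappa\ell$, (4.7) gives

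$$\Psi_{i-1}(B)\ge\kappa\log N_i(B)+2\kappa c_i\ell\ge\kappa\log N_{i-1}(B).\qquad\square$$

The next lemma adapts a known construction of convex functions that are Gâteaux but not Fréchet differentiable (Borwein and Fabian [2]).

LEMMA 4.5. Suppose that (1.3) holds with $K=1$ for every convex Lipschitz $\tau$ that is Hadamard differentiable at $U$. Let $\pi_n$ be seminorms on $D[0,1]$ such that $\pi_n(G)\le2\|G\|$ and $\pi_n(G)\to0$ for every $G$. Then

$$\sup_{v\in V_n}\pi_n(H_n(\cdot,v))\xrightarrow{P}0.$$

Proof. Fix $\epsilon>0$ and define

$$\tau(U+G)=\sup_n\,(\pi_n(G)-\epsilon/a_n)_+.$$

This functional is convex and Lipschitz, and $\tau(U)=0$. On a compact set of directions $H$, $\pi_n(H)\to0$ uniformly. Any fixed finite number of terms in $\tau(U+tH)$ vanish on that set once $|t|$ is small. Hence $\tau$ is Hadamard differentiable at $U$, with derivative zero. Moreover,

$$a_n\mathrm{Rem}(H_n(\cdot,v)/a_n;\tau)\ge\pi_n(H_n(\cdot,v))-\epsilon.$$

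The conclusion follows from (1.3), since $\epsilon$ is arbitrary. □

<u>Proof of Theorem 3.1 (i).</u> By (4.1), for all $x\in R$, $v\in V_n$ and $r>0$,

$$\Big|\sum_ic_i[F(x+Kv_i)-F(x)-Kv_if(x)]\Big|\le KL\,\omega_f(Kr)+K\|f\|c_1L^2/r.$$

Together with Proposition 4.2, this proves (3.1).

Under (A1) and (C1), the weighted uniform empirical process $H_n(\cdot,0)$ converges weakly in the uniform norm to a Brownian bridge (Koul [6, Section 2.2]; see [19, Section 1.5] for this mode of convergence). Given $\epsilon>0$, choose a compact $\mathcal C_0\subset C[0,1]$ that contains the bridge with probability at least $1-\epsilon$. The set

$$\mathcal C=\mathcal C_0+\{a\,f\circ F^{-1}:|a|\le KL\}$$

is compact. By (3.1), (4.1) and the portmanteau theorem, for every $\eta>0$,

$$\limsup_nP^*\Big(\sup_{v\in KV_n}\mathrm{dist}(H_n(\cdot,v),\mathcal C)>\eta\Big)\le\epsilon. \tag{4.9}$$

As in [14, Lemma 4.8], there is an $\eta>0$ such that $|\mathrm{Rem}(tH;\tau)|\le\epsilon t$ whenever $0<t\le\eta$ and $\mathrm{dist}(H,\mathcal C)\le\eta$. Otherwise there would be violating pairs $(t_j,H_j)$ with $t_j\to0$ and $\mathrm{dist}(H_j,\mathcal C)\to0$. A convergent subsequence of the $H_j$, together with its limit, would form a compact set on which differentiability fails.

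Taking $t=1/a_n$ and using (4.2) and (4.9) gives (1.3). □

<u>Proof of Theorem 3.1 (ii).</u> We use the following fact twice: if random variables with bounded variances tend to zero in probability, then their means tend to zero. Indeed, the means are bounded by Chebyshev's inequality, so the variables are uniformly integrable.

The assumption $\mathbf c_n\in V_n$ is used only in the first two steps.

*Step 1: (C1).* Let $T_1,T_2,\dots$ be pairwise disjoint countable dense subsets of $(0,1)$, and put

$$\pi_n(G)=\sup_{t\in T_n}|G(t)-G(t-)|.$$

A function in $D[0,1]$ has only finitely many jumps exceeding any positive number, so $\pi_n(G)\to0$.

For $0\le u\le1$ we have $u\mathbf c_n\in V_n$, and $H_n(\cdot,u\mathbf c_n)$ jumps by at least $c_1$ at $F(Z_1-uc_1)$. This point lies in $T_n$ for some such $u$. Thus $\sup_v\pi_n(H_n(\cdot,v))\ge c_{n1}$, and Lemma 4.5 gives (C1).

*Step 2: (B).* The functions $d_n(t)=EH_n(t,\mathbf c_n)$ are continuous and vanish at $0$ and $1$. We claim that they are equicontinuous.

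If not, there are $\epsilon>0$, a point $t^*$ and, along a subsequence, points $s_n<t_n$ tending to $t^*$ with $|d_n(t_n)-d_n(s_n)|\ge3\epsilon$. If $[s_n,t_n]$ contains $t^*$, split it there, keep the part with the larger absolute increment, and move its endpoint slightly away from $t^*$. We may thus assume that $t^*\notin[s_n,t_n]$ and $|d_n(t_n)-d_n(s_n)|\ge\epsilon$.

Put $\pi_n(G)=|G(t_n)-G(s_n)|$ along the subsequence, and $\pi_n=0$ otherwise. Since $G$ has one-sided limits at $t^*$, $\pi_n(G)\to0$. By Lemma 4.5,

$$H_n(t_n,\mathbf c_n)-H_n(s_n,\mathbf c_n)\xrightarrow{P}0.$$

The variance of this difference is at most $\frac14$, so its mean tends to zero. This contradiction proves the claim.

By the Arzelà–Ascoli theorem, a subsequence of

$$d_n(F(x))=\sum_ic_i[F(x+c_i)-F(x)]$$

converges uniformly on $R$ to a continuous function $f$ that vanishes at $\pm\infty$. For smooth $\psi$ with compact support, (A1) and (C1) give

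$$\int\psi(x)\,d_n(F(x))\,dx=\int F(x)\sum_ic_i[\psi(x-c_i)-\psi(x)]\,dx\to-\int F\psi'.$$

So $f$ is the distributional derivative of $F$, and (B) holds.

*Step 3: (C2).* Choose $x_0$ with $f(x_0)>0$, and let $r=r_n=c_{n1}^{1/3}$. Put

$$s_n=F(x_0+r),\qquad t_n=F(x_0+4r),\qquad \zeta_i=Z_i-x_0-4r.$$

For large $n$, the $\zeta_i$ have density at least $q=f(x_0)/2$ on $[-r,r]$. With $g_i$ as in Proposition 4.4, let

$$\varphi_n(y)=Eg_i(y)=F(x_0+4r+y)-F(x_0+r+y).$$

Then $\varphi_n(0)\le3r\|f\|$ and $|\varphi_n(y)-\varphi_n(0)|\le|y|\,\omega_f(3r)$. Also,

$$H_n(t_n,v)-H_n(s_n,v)=\sum_ic_i[g_i(v_i)-\varphi_n(0)].$$

By right continuity at $F(x_0)$, Lemma 4.5 applies to $\pi_n(G)=|G(t_n)-G(s_n)|$. Therefore

$$W_n:=\sup_{v\in V_n}\Big|\sum_ic_i[g_i(v_i)-\varphi_n(v_i)]\Big|\le\sup_{v\in V_n}\pi_n(H_n(\cdot,v))+L\omega_f(3r)\xrightarrow{P}0.$$

Changing $Z_i$ changes $W_n$ by at most $c_i$. The Efron–Stein inequality thus gives $\mathrm{Var}\,W_n\le\frac12$, and so $EW_n\to0$.

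Finally, Proposition 4.4, (4.1), (4.3) and $E|\sum_ic_i\varepsilon_i|\le1$ give

$$\kappa\Gamma_n\le2EW_n+\varphi_n(0)+L\omega_f(3r_n)+c_{n1}L^2/r_n^2\to0.$$

Since $\kappa$ does not depend on $n$, (C2) follows. □

Remark (1). Under (B) and (C1), the proof of part (i) derives (1.3) from (3.1) alone. Hence, under these two conditions, (C2) is also necessary and sufficient for the asymptotic uniform linearity (3.1), whether or not $\mathbf c_n\in V_n$. For the linear models of Theorem 3.2, the criterion is again $\Theta_n\to0$.

Remark (2). As in [14], the radius $K$ is fixed. When $p_n\to\infty$, the shift produced by an unconstrained estimator typically has norm of order $p_n^{1/2}$. Our sufficiency results therefore do not replace the expansions at an estimator in [3], [10] and [18]. Our necessary conditions apply also to uniformity over any larger set of shifts.

Remark (3). Necessity refers to the whole class of Hadamard differentiable functionals. A particular functional may need less; a continuous linear one, for example, has no remainder. The functionals in Lemma 4.5 are induced by the statistical functionals $T(G)=\tau(G\circ F^{-1})$, which do not depend on $n$.
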